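\documentclass[11pt]{article}
\usepackage{times,fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\Ef}{\bar f}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\allsteps}{\sum_{\mathrm{steps}}}

\title{Learning from Untrusted Data by Capping and Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Steinhardt, and Valiant showed that stochastic convex optimization remains possible when only an $\alpha$-fraction of the losses are genuine: one can efficiently find an ellipse of small trace that contains a near-optimal parameter. We give a short and elementary proof of this theorem. Our algorithm repeats a single step, which fits a weighted model, caps the weights, and splits them in two with a cosine and a sine. The analysis consists of one telescoping identity and two scalar estimates.

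The same argument gives their list decoding theorem for strongly convex losses in a further half page, with a deterministic algorithm and without the logarithmic factor in the error. It also gives a list of $\oo(1/\alpha)$ candidates for convex losses that are not strongly convex.
\end{abstract}

\section{Introduction}

How much machinery is needed to learn from a dataset that is mostly fake? Suppose that we are handed $n$ convex loss functions. An unknown $\alpha n$ of them are noisy copies of a population loss $\Ef$, and an adversary has supplied the rest. When $\alpha \le \frac12$ no single answer can be trusted, so the aim is to narrow down the location of a good parameter.

The main theorem of Charikar, Steinhardt, and Valiant \cite{CSV17} does this. If the parameter space has radius $r$ and the genuine gradients have noise at most $S$ in every direction, it finds an ellipse of trace $\oo(r^2/\alpha)$ containing a point of excess loss $\oo(Sr/\sqrt{\alpha})$. The proof couples $n$ copies of the parameter through a semidefinite program, and alternates this with an outlier removal routine that solves $n$ further convex programs. A second, longer argument converts the ellipse into a short list when the losses are strongly convex.

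\paragraph{Our contributions.}
We derive both results from one statement about voting. Each data point has one vote, which our algorithm divides among polynomially many candidate parameters. We prove that \emph{most of the votes of the genuine points go to candidates that are nearly optimal for $\Ef$}. The rest is a matter of reading the tally:
\begin{itemize}
\item {\bf The ellipse} is the second moment matrix of the votes, scaled by $5/\alpha$.
\item {\bf For strongly convex losses,} the accurate candidates lie in a small ball, so greedy packing gives a short list. This saves a factor of $\sqrt{\log(2/\alpha)}$ in the error bound of \cite{CSV17}.
\item {\bf For general convex losses,} sampling $\oo(1/\alpha)$ votes gives a short list.
\end{itemize}
The proofs use only first-order optimality conditions and elementary inequalities.

\paragraph{Related work.}
List decodable learning originates in \cite{BBV08}. The proof that we simplify is that of \cite{CSV17}; see also the thesis \cite{Ste18}. Later simplifications have concentrated on mean estimation. Diakonikolas, Kane, and Stewart \cite{DKS18} extended the filter of \cite{DKKLMS16} to a \emph{multifilter}, which branches into overlapping subsets of the data along a direction of high variance. Its versions for bounded covariance \cite{DKK20,DKKLT22} lose a logarithmic factor in $1/\alpha$. For means, the optimal error $\oo(S/\sqrt{\alpha})$ was obtained by other methods in \cite{CMY20} and \cite{DKKLT21}. The SIFT algorithm of the latter paper is particularly simple, but it works with one fixed set of vectors, whereas our gradients move with the parameter.

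The idea of fitting a model and then filtering its gradients comes from \textsc{Sever} \cite{DKKLSS19}, which treats $\alpha$ close to $1$. The nearest precedent for our algorithm is that of Das, Jain, Kong, and Sen \cite{DJKS23}, who combine this idea with the multifilter of \cite{DKK20} for linear regression with batches, and inherit its logarithmic loss. We are not aware of an earlier multifilter that attains the bound of \cite{CSV17} for general convex losses.

\paragraph{Comparison of techniques.}
The original proof of the ellipse theorem goes through seven lemmas.\footnote{Lemmas 3.1, 4.2--4.6, and C.1. All numbering for \cite{CSV17} refers to the full arXiv version.} It bounds an optimization error, bounds a statistical error by trace norm duality, and controls the trace through a second ellipse and an invariant on the outlier weights. The list decoding theorem adds a local H\"older inequality, padded decompositions, and a recursion on the radius. We need none of these. Our algorithm maintains no ellipse, and the radius appears only in the last lines of the proof.

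Earlier multifilters use quantiles to decide whether to stop, filter, or split, and need a tail argument to show that one of these moves is safe. We make the same move every time, and it is given by a formula. This is possible because the move conserves the \emph{squares} of the weights. The gain is in simplicity, and we make no claim about speed.

Several ingredients are borrowed. The comparison of means in Lemma~\ref{lem:cap} is the usual overlap argument of robust statistics (cf.\ \cite[Section~8]{CSV17}). The scaled second moment matrix, and the majority and packing steps of Section~\ref{sec:strong}, have counterparts in \cite[Lemma~4.4 and Algorithm~4]{CSV17}. Our pruning is Carath\'eodory's argument. The pairwise quantities that we track are Hellinger affinities, used much as inner products are used in the quantum adversary method \cite{Amb02}, and the gradual splitting was suggested by stochastic localization \cite{Eld13}.

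\paragraph{Outline.}
Section~\ref{sec:results} states the results and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:proof} contains the complete proof of the main theorem, and Section~\ref{sec:strong} treats strongly convex losses.

\section{Main Results and Implications}
\label{sec:results}

The setting is that of \cite{CSV17}. Let $\sH \subseteq \bR^d$ be compact and convex, with $r = \max_{w\in\sH}\|w\|_2$. Let $f_1,\dots,f_n$ and $\Ef$ be differentiable convex functions on $\sH$, and let $w^*$ minimize $\Ef$. We see the $f_i$ but not $\Ef$. There is an unknown set $I \subseteq [n]$ of \emph{good} indices, with $|I| \ge \alpha n$.

\paragraph{The spectral norm bound.}
For nonempty $J \subseteq I$, let $S_J$ be the least nonnegative number such that
\begin{equation}
\label{eq:S}
\sum_{i\in J} \ip{u}{\nabla f_i(w) - \nabla \Ef(w)}^2 \le |J|\, S_J^2
\qquad\text{for all $w\in\sH$ and all unit vectors $u$.}
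\end{equation}
Then $S = S_I$ is exactly the spectral norm bound of \cite{CSV17}. Nothing else relates the $f_i$ to $\Ef$.

As in \cite{CSV17}, the numerical parameters of each theorem are given to the algorithm, and we work over the reals with exact solutions to convex subproblems. By \emph{efficient} we mean using at most $n^3$ minimizations of nonnegative combinations of the $f_i$ over $\sH$, as many top eigenvector computations, and polynomially many gradient evaluations and elementary operations.

\subsection{Main Results}

The first statement is the main theorem of \cite{CSV17} (Theorem~2.2 there). Its explicit form, their Theorem~4.1, has the constants $6$ and $18$ in place of our $5$ and $17$.

\begin{theorem}
\label{thm:ellipse}
An efficient deterministic algorithm outputs a matrix $Y \succeq 0$ with $\tr(Y) \le 5r^2/\alpha$ such that the ellipse $\sE_Y = \{w \mid ww^\top \preceq Y\}$ satisfies
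\[
\min_{w \in \sE_Y \cap \sH} \Ef(w) - \Ef(w^*) \le \frac{17\, S r}{\sqrt{\alpha}}.
\]
\end{theorem}

\paragraph{List decodable learning.}
With strong convexity, we can locate $w^*$ itself.

\begin{theorem}
\label{thm:list}
Let the good $f_i$ be $\kappa$-strongly convex, let $0<\varepsilon\le\frac12$, and suppose that $S_J \le \sigma$ for every $J\subseteq I$ with $|J| > \varepsilon|I|$. An efficient deterministic algorithm outputs a list $\sU$ of at most $\lfloor \frac{1}{(1-\varepsilon)\alpha}\rfloor$ parameters with
\[
\min_{u\in\sU}\|u-w^*\|_2 = \oo\Big(\frac{\sigma}{\kappa\sqrt{\alpha}}\Big).
\]
It also outputs $\hat w_1,\dots,\hat w_n$ such that $\|\hat w_i - w^*\|_2$ obeys the same bound for all but $\varepsilon|I|$ good indices $i$.
\end{theorem}

Since $|J|S_J^2 \le |I|S^2$, the choice $\sigma = S/\sqrt{\varepsilon}$ is always valid, and gives Theorem~2.3 of \cite{CSV17}. Choosing $\sigma$ to be their local spectral norm bound $S_\varepsilon$ gives the guarantees of their Theorem~6.1. In both cases a factor of $\sqrt{\log(2/\alpha)}$ has been removed.

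\subsection{Implications}

The applications in \cite{CSV17} to mean estimation, mixtures, and planted partitions use only the guarantees above, and so does their semi-verified bound (Lemma~2.4). In addition, our proof gives a short list with no assumption of strong convexity.

\begin{proposition}
\label{prop:sample}
For any $\delta\in(0,1)$, one can efficiently sample $\lceil \frac{5}{\alpha}\ln\frac1\delta\rceil$ parameters so that, with probability at least $1-\delta$, one of them satisfies $\Ef(w)-\Ef(w^*) \le 17Sr/\sqrt{\alpha}$.
\end{proposition}

\section{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} has a single parameter $s>0$, which will be a constant multiple of the noise level.\footnote{We assume $S>0$. If $S=0$, each good $f_i$ equals $\Ef$ up to a constant. One can then let each $i$ cast its whole vote for a minimizer of $f_i$, and process the votes in the same way.} It keeps a collection $\sA$ of nonnegative weight vectors $a\in\bR^n$. A \emph{step} replaces one vector by at most two children, and a \emph{round} performs a step on every vector in the collection.

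\begin{algorithm}[ht]
\caption{Voting by capping and splitting}
\label{alg:main}
\begin{algorithmic}[1]
\State $\sA \gets \{(1,\dots,1)\}$
\While{$\sA \neq \emptyset$}
  \State $\sA' \gets \emptyset$
  \For{each $a \in \sA$}
    \State Let $w$ minimize $\sum_i a_i f_i$ over $\sH$, and let $g = \sum_i a_i\nabla f_i(w) \big/ \sum_i a_i$. \Comment{fit}
    \State Let $V$ be the top eigenvalue of $\sum_i a_i(\nabla f_i(w)-g)(\nabla f_i(w)-g)^\top$.
    \State Let $v$ be a unit eigenvector for $V$, and let $x_i = \ip{v}{\nabla f_i(w)-g}$.
    \State Let $t = V/(ns^2)$ and $b_i = \min(a_i,t)$. \Comment{cap}
    \State Each $i$ casts $p_i = a_i^2-b_i^2$ votes for the candidate $w$.
    \State Let $\theta_i = \theta_0+\eta x_i$, scaled to have minimum $0$ and maximum $\frac{\pi}{2}$ on $\{i \mid a_i>0\}$. \label{line:angles}
    \State Add $(b_i\cos\theta_i)_{i}$ and $(b_i\sin\theta_i)_{i}$ to $\sA'$, omitting zero vectors. \Comment{split}
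  \EndFor
  \State $\sA \gets \textsc{Prune}(\sA')$
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Capping and splitting.}
When the gradients are tightly grouped, the cap $t$ is low, and weight is converted into votes for $w$. When they are spread out, the cap is high, and the weight passes to two children that favor opposite ends of the direction $v$. Note that
\begin{equation}
\label{eq:moments}
\sum_{i=1}^n a_ix_i = 0 \qquad\text{and}\qquad \sum_{i=1}^n a_ix_i^2 = V = ns^2t.
\end{equation}
If $V>0$, the $x_i$ are therefore not constant on the support of $a$, and line~\ref{line:angles} is well defined with $\eta>0$. If $V=0$, we set $\theta_0=\eta=0$; in this case $b=0$ and there are no children.

\paragraph{Pruning.}
The routine \textsc{Prune} cuts the collection down to at most $n^2$ vectors without changing $\sum_a aa^\top$. While there are more than $n^2$ vectors, the matrices $aa^\top$ satisfy a nontrivial relation $\sum_a \lambda_a aa^\top = 0$, which we scale so that $\max_a\lambda_a = 1$. We replace each $a$ by $\sqrt{1-\lambda_a}\,a$ and discard the vectors that become zero.

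\paragraph{Termination.}
An index with $\theta_i=\frac\pi2$ vanishes from the first child, and an index with $\theta_i=0$ vanishes from the second. Supports thus shrink in every round. So there are at most $n$ rounds, and at most $n^3$ steps.

\section{Approach and Proof}
\label{sec:proof}

We write $\allsteps$ for a sum over all steps of the algorithm. Inside such a sum, the symbols $a,b,p,t,w,\dots$ take their values at the step in question. Call a step, and its candidate $w$, \emph{accurate} if
\[
\|g - \nabla\Ef(w)\|_2 \le \Delta, \qquad\text{where } \Delta = (s+S)\sqrt{2/\alpha}.
\]
Because $w$ minimizes the weighted loss, $\ip{g}{w-w^*}\le0$. Hence an accurate candidate satisfies
\begin{equation}
\label{eq:accurate}
\Ef(w)-\Ef(w^*) \le \ip{\nabla\Ef(w)}{w-w^*} \le \Delta\|w-w^*\|_2 .
\end{equation}
All of the results in Section~\ref{sec:results} follow from the next theorem.

\begin{theorem}
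\label{thm:votes}
Each $i\in[n]$ casts exactly one vote in total. For every nonempty $J\subseteq I$, the members of $J$ together cast at most $10|J|(S^2+S_J^2)/s^2$ votes in inaccurate steps.
\end{theorem}

\subsubsection*{Proof Overview}

Measure the \emph{disagreement} between indices $i$ and $j$ by $\sum_{a\in\sA}(a_i-a_j)^2$. This is zero at the start and at the end. Splitting creates disagreement, and capping destroys the amount
\[
D_{ij} = (a_i-a_j)^2-(b_i-b_j)^2,
\]
which is nonnegative since $\min(\cdot,t)$ is $1$-Lipschitz. We show that an inaccurate vote destroys disagreement with the good points, and that little disagreement between good points is ever created.

\begin{lemma}
\label{lem:cap}
In an inaccurate step, every $i$ satisfies $\sum_{j\in I} D_{ij} \ge \frac12|I|\,p_i$.
\end{lemma}

\begin{lemma}
\label{lem:split}
Every nonempty $J\subseteq I$ satisfies $\allsteps\sum_{i\in J}\sum_{j\in I} D_{ij} \le 5|I||J|(S^2+S_J^2)/s^2$.
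\end{lemma}

The bookkeeping is done by one identity. The $(i,j)$ entry of $\sum_{a\in\sA}aa^\top$ starts at $1$, ends at $0$, and is unaffected by pruning. A step removes $a_ia_j$ from it and adds $b_ib_j(\cos\theta_i\cos\theta_j+\sin\theta_i\sin\theta_j)$. Therefore
\begin{equation}
\label{eq:identity}
\allsteps\big(a_ia_j - b_ib_j\cos(\theta_i-\theta_j)\big) = 1 \qquad\text{for all } i,j\in[n].
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:cap}}

Let $c_j = \min(1,a_j/t)$. If $t=0$, let $c_j$ be $1$ when $a_j>0$ and $0$ otherwise. For every unit vector $u$,
\[
\sum_{j=1}^n c_j\ip{u}{\nabla f_j(w)-g}^2 \le ns^2,
\]
since the left side is at most $V/t$ when $t>0$, and vanishes when $t=V=0$. Take $u$ in the direction of $\nabla\Ef(w)-g$, so that for every $j$,
\[
\|\nabla\Ef(w)-g\|_2 = \ip{u}{\nabla f_j(w)-g} - \ip{u}{\nabla f_j(w)-\nabla\Ef(w)}.
\]
The triangle inequality for the $c$-weighted $\ell_2$ norm on $I$, together with \eqref{eq:S}, gives
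\[
\|\nabla\Ef(w)-g\|_2\,\Big(\sum_{j\in I}c_j\Big)^{1/2} \le \sqrt{n}\,(s+S).
\]
The step is inaccurate, so $\sum_{j\in I}c_j \le \alpha n/2 \le |I|/2$.

It now suffices to show that $D_{ij}\ge p_i(1-c_j)$ and to sum over $j \in I$. This inequality is clear if $p_i=0$ or $c_j=1$. Otherwise $b_i=t<a_i$ and $b_j=a_j=tc_j$, and since $2t\le a_i+t$,
\[
D_{ij} = (a_i-t)(a_i+t-2tc_j) \ge (a_i-t)(a_i+t)(1-c_j) = p_i(1-c_j). \tag*{\qedsymbol}
\]

\subsubsection*{Proof of Lemma~\ref{lem:split}}

We use the bounds $\frac25\phi^2 \le 1-\cos\phi\le\frac12\phi^2$ for $|\phi|\le\frac\pi2$.\footnote{Write $1-\cos\phi=2\sin^2(\phi/2)$. Concavity of the sine gives $\sqrt2|\phi|/\pi\le|\sin(\phi/2)|\le|\phi|/2$, and $\pi^2<10$.} They apply to $\phi=\theta_i-\theta_j = \eta(x_i-x_j)$ whenever $a_ia_j>0$, and the other pairs contribute zero wherever we use them.

First we bound the total amount of splitting that an index can undergo. Since $b\le a$ and $\cos \phi \geq 0$, the summand in \eqref{eq:identity} is at least $a_ia_j(1-\cos\phi)\ge\frac25\eta^2a_ia_j(x_i-x_j)^2$. By \eqref{eq:moments}, we have $\sum_{j=1}^n a_j(x_i-x_j)^2\ge ns^2t$. Summing \eqref{eq:identity} over all $j\in[n]$ therefore gives
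\begin{equation}
\label{eq:budget}
\allsteps \eta^2t\,a_i \le \frac{5}{2s^2}\qquad\text{for every } i.
\end{equation}

Next, add the identities \eqref{eq:identity} for $(i,i)$ and $(j,j)$, and subtract twice the identity for $(i,j)$. The result says that the disagreement destroyed equals the disagreement created:
\[
\allsteps D_{ij} = \allsteps 2b_ib_j\big(1-\cos(\theta_i-\theta_j)\big) \le \allsteps \eta^2b_ib_j(x_i-x_j)^2 .
\]
Let $y_i=\ip{v}{\nabla f_i(w)-\nabla\Ef(w)}$. Then $x_i-x_j=y_i-y_j$, and so $b_ib_j(x_i-x_j)^2\le 2t(a_jy_i^2+a_iy_j^2)$. Summing over $i\in J$ and $j\in I$, and applying \eqref{eq:S} and then \eqref{eq:budget}, we get
\[
\allsteps\sum_{i\in J}\sum_{j\in I}D_{ij}
\le \allsteps 2\eta^2t\Big(|J|S_J^2\sum_{j\in I}a_j + |I|S^2\sum_{i\in J}a_i\Big)
\le \frac{5|I||J|(S_J^2+S^2)}{s^2}. \tag*{\qedsymbol}
\]

\subsubsection*{Proof of Theorem~\ref{thm:votes}}

The case $i=j$ of \eqref{eq:identity} reads $\allsteps p_i=1$. If the members of $J$ cast $B$ votes in inaccurate steps, then Lemma~\ref{lem:cap} and $D_{ij}\ge0$ show that the sum in Lemma~\ref{lem:split} is at least $\frac12|I|B$. Hence $B\le10|J|(S^2+S_J^2)/s^2$. \qed

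\subsubsection*{Proof of Theorem~\ref{thm:ellipse} and Proposition~\ref{prop:sample}}

Run Algorithm~\ref{alg:main} with $s=5S$. Let $P=\frac1n\sum_{i=1}^np_i$ be the share of all votes that are cast in a given step, so that $\allsteps P=1$, and output
\[
Y = \frac5\alpha\allsteps P\,ww^\top .
\]
Clearly $\tr(Y)\le5r^2/\alpha$. By Theorem~\ref{thm:votes} with $J=I$, at most $\frac45|I|$ of the good votes are inaccurate, so the accurate steps have total share $q\ge\alpha/5$. By \eqref{eq:accurate}, each accurate candidate has excess loss at most
\[
2r\Delta = \frac{12\sqrt2\,Sr}{\sqrt\alpha} \le \frac{17\,Sr}{\sqrt\alpha}.
\]
By convexity, their $P$-weighted average $\bar w$ lies in $\sH$ and obeys the same bound. Jensen's inequality gives $\bar w\bar w^\top\preceq\frac1q\sum_{\text{accurate steps}}P\,ww^\top\preceq Y$, so $\bar w\in\sE_Y$. This proves Theorem~\ref{thm:ellipse}.

For Proposition~\ref{prop:sample}, draw $m$ candidates independently with probabilities $P$. The chance that none is accurate is at most $(1-\alpha/5)^m\le e^{-\alpha m/5}$. \qed

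\section{Bounds for Strongly Convex Losses}
\label{sec:strong}

The right side of \eqref{eq:accurate} scales with $\|w-w^*\|_2$ and does not involve $r$. For this reason a single run of the algorithm already gives an error that is independent of the radius.

\subsubsection*{Proof of Theorem~\ref{thm:list}}

Run Algorithm~\ref{alg:main} with $s=7\sigma$, and put $\rho=14\sigma/(\kappa\sqrt\alpha)$. Since $S\le\sigma$, we have $\Delta\le12\sigma/\sqrt\alpha$.

\paragraph{Accurate candidates are close to $w^*$.}
The average $F$ of the good losses is $\kappa$-strongly convex, and $\|\nabla F-\nabla\Ef\|_2\le S$ on $\sH$ by \eqref{eq:S} and Cauchy--Schwarz. Let $w$ be accurate. Using \eqref{eq:accurate} and the optimality condition $\ip{\nabla\Ef(w^*)}{w-w^*}\ge0$, we obtain
\[
\kappa\|w-w^*\|_2^2\le\ip{\nabla F(w)-\nabla F(w^*)}{w-w^*}\le(\Delta+2S)\|w-w^*\|_2 .
\]
Thus $\|w-w^*\|_2\le\rho$.

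\paragraph{Assigning a parameter to each point.}
Let $J$ consist of the good indices that cast at least half of their vote in inaccurate steps. If $|J|>\varepsilon|I|$, then $S_J\le\sigma$, and Theorem~\ref{thm:votes} gives $\frac12|J|\le\frac{20}{49}|J|$, which is false. So $|J|\le\varepsilon|I|$.

For each $i\in[n]$, let $\hat w_i$ be a candidate such that more than half of the vote of $i$ is cast within distance $2\rho$ of it. If there is no such candidate, choose $\hat w_i$ arbitrarily. For $i\in I\setminus J$, every accurate candidate qualifies, and every qualifying candidate is within $2\rho$ of an accurate one. Hence $\|\hat w_i-w^*\|_2\le3\rho$ for all $i\in I\setminus J$.

\paragraph{Forming the list.}
Call $\hat w_i$ \emph{popular} if $\|\hat w_j-\hat w_i\|_2\le6\rho$ for at least $(1-\varepsilon)\alpha n$ indices $j$. Greedily choose a maximal set $\sU$ of popular points whose pairwise distances exceed $12\rho$. The balls of radius $6\rho$ around these points are disjoint, so $|\sU|\le\lfloor\frac1{(1-\varepsilon)\alpha}\rfloor$. Every $\hat w_i$ with $i\in I\setminus J$ is popular, and by maximality it lies within $12\rho$ of some $u\in\sU$. This $u$ satisfies $\|u-w^*\|_2\le15\rho$. \qed

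\begin{thebibliography}{99}
\small

\bibitem{Amb02}
A.~Ambainis.
Quantum lower bounds by quantum arguments.
\emph{Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem{BBV08}
M.-F. Balcan, A.~Blum, and S.~Vempala.
A discriminative framework for clustering via similarity functions.
In \emph{STOC}, 2008.

\bibitem{CSV17}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem{CMY20}
Y.~Cherapanamjeri, S.~Mohanty, and M.~Yau.
List decodable mean estimation in nearly linear time.
In \emph{FOCS}, 2020.

\bibitem{DJKS23}
A.~Das, A.~Jain, W.~Kong, and R.~Sen.
Efficient list-decodable regression using batches.
In \emph{ICML}, 2023. arXiv:2211.12743.

\bibitem{DKKLMS16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability.
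In \emph{FOCS}, 2016. arXiv:1604.06443.

\bibitem{DKKLSS19}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt, and A.~Stewart.
Sever: A robust meta-algorithm for stochastic optimization.
In \emph{ICML}, 2019. arXiv:1803.02815.

\bibitem{DKK20}
I.~Diakonikolas, D.~M. Kane, and D.~Kongsgaard.
List-decodable mean estimation via iterative multi-filtering.
In \emph{NeurIPS}, 2020. arXiv:2006.10715.

\bibitem{DKKLT21}
I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian.
List-decodable mean estimation in nearly-PCA time.
In \emph{NeurIPS}, 2021. arXiv:2011.09973.

\bibitem{DKKLT22}
I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian.
Clustering mixture models in almost-linear time via list-decodable mean estimation.
In \emph{STOC}, 2022. arXiv:2106.08537.

\bibitem{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
List-decodable robust mean estimation and learning mixtures of spherical Gaussians.
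In \emph{STOC}, 2018. arXiv:1711.07211.

\bibitem{Eld13}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\emph{Geometric and Functional Analysis}, 23(2):532--569, 2013.

\bibitem{Ste18}
J.~Steinhardt.
\emph{Robust Learning: Information Theory and Algorithms}.
PhD thesis, Stanford University, 2018.

\end{thebibliography}

\end{document}
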